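# A BARRIER METHOD THAT SERVES ALL SUBADDITIVE FORCING FUNCTIONS AT ONCE

Claude

*Autonomous unpublished manuscript*

We study the multicriterial problem

$$\min_{v\in C} f(v),\qquad C=\{v\in X \mid g(v)\le 0\}\neq\emptyset. \tag{1}$$

Here $X\subset\mathbb R^n$ is a known compact convex set of diameter at most $R$, and $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ have convex differentiable components. Put $q=p+m\ge2$ and $F=[f,g]$. Inequalities, $|x|$, $x_+$ and the product $x\circ y$ are taken by components. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A_i$ for the $i$-th row of a matrix $A$, as a column vector. All constants in $O(\cdot)$ are absolute.

**Definition 1.** We call $w\in\mathbb R^p$ a *barrier vector* when $f(v)<w$ holds for no $v\in C$. A point $u\in C$ is a *Slater solution* when $f(u)$ is a barrier vector.

**Definition 2.** In this paper a *forcing function* is a positively homogeneous, subadditive $P:\mathbb R^q\to[0,\infty)$ which vanishes exactly on $\{x\le0\}$. It is *absolute* if $P(x)=P(x_+)$, and *symmetric* if it is also invariant under permutations of the components. We put

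$$x(v,w)=[f(v)-w,\ g(v)],\qquad J_P(v,w)=P(x(v,w)).$$

Every forcing function is monotone, because $P(x)\le P(x')+P(x-x')=P(x')$ for $x\le x'$. The absolute ones are the positive-part norms, for norms invariant under changes of signs.

Following Morrison [12], Ilioi [7] moves a barrier vector along a ray $w_0+th$, $h>0$, and minimizes $J_P(\cdot,w)$ at each step. A zero of $J_P(\cdot,w)$ at a barrier vector is a Slater solution, so $J_P(u,w)$ measures the error of the pair $(u,w)$. That scheme leaves two questions open: which forcing function should be used, and how much work does the method need? We answer them together.

**Definition 3.** An *evaluation* takes $v\in X$, $d\in\mathbb R^n$, $y\in\mathbb R^q$ and returns $F(v)$, $F'(v)d$ and $F'(v)^Ty$. For a matrix with $q$ rows let $\|A\|_P=\max_{\|d\|\le1}P(|Ad|)$. Let $G_P\in[0,\infty]$ be the least constant such that

$$\|F'(u)\|_P\le G_P,\qquad \|F'(u)-F'(v)\|_P\le G_P\|u-v\|/R\qquad(u,v\in X).$$

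Finally, put

$$k_P=\max\{P(s)^2\mid s\ge0,\ \|\operatorname{diag}s\|_P\le1\}\in[1,q].$$

For the $\ell_r$ norm, $k_P=q^{\min\{1,2/r\}}$.

We construct a randomized method which uses no forcing function and none of the constants $G_P$. After $T$ evaluations, up to logarithmic factors, it returns with high probability one pair $(u,w)$, with $w$ a barrier vector, such that

$$J_P(u,w)\ \lesssim\ G_PR\,\min\{T^{-1},\ k_P^{1/2}\,T^{-3/2}\}\quad\text{for all }P\text{ simultaneously}. \tag{2}$$

Here $\lesssim$ hides logarithmic factors and an additive tolerance chosen by the user (Theorem 5). No smoothness of $P$ is required. For every symmetric $P$ and $T\le c_0\min\{n,q\}$, with $c_0$ an absolute constant, the bound is optimal up to logarithms. This holds even among randomized methods designed for that one $P$ (Theorem 7). So within this class nothing is gained by choosing the forcing function in advance.

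The earlier results known to us concern a norm fixed beforehand.

- For the Euclidean norm, the rate $1/T$ is obtained by smoothing for affine data [13] and by Zhang and Lan [17] for smooth convex data. Lower bounds are in [14].
- For the maximum norm and affine data, the closest work is that of Karmarkar, O'Carroll and Sidford [8], who reach $T^{-3/2}$ up to logarithms. Lower bounds are due to Kornowski and Shamir [9] and, for randomized methods, to Wu and Fang [16].
- Zoll and Grimmer [18] adapt to components of different smoothness, for a given outer function.

These rates do not imply each other. For an orthogonal Jacobian, the first gives only $1/T$ in the maximum norm, and the second gives only $\sqrt q\,T^{-3/2}$ in the Euclidean norm. The bound (2) gives both rates at the same point, also for nonlinear data with Lipschitz Jacobian, together with a rate for every other forcing function.

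We borrow several ideas. An explicit model of the Jacobian is improved as in [8], by Broyden's update [2]. Averages are coupled with projections on cuts as in [10], and with steps in small balls as in [3]. Exponential weights have individual rates and second-order corrections as in [4]. Algorithm 1 adapts the matrix-power filter of robust statistics [5].

We begin with the only property of $P$ that the upper bound needs. The set $Y=\partial P(0)$ lies in $\mathbb R^q_+$, and

$$P(x)=\max_{y\in Y}\langle y,x\rangle,\qquad \|\operatorname{diag}s\|_P=\max_{y\in Y}\|y\circ s\|. \tag{3}$$

**Theorem 1.** *(a) Let $\Pi$ be an orthogonal projection of rank $N$, and $\rho_i=\|\Pi A_i\|$. Then*

$$P(\rho)\le\min\{\sqrt{2N},\sqrt{k_P}\}\,\|A\|_P.$$

*(b) If $P$ is symmetric and $\theta=\|I\|_P$, then $P(\mathbf 1)/\theta\le\sqrt{k_P}\le4P(\mathbf 1)/\theta$.*

**Proof.** (a) Let $\zeta$ be standard Gaussian in the range of $\Pi$. Then $\rho=\sqrt{\pi/2}\,\mathbb E|A\zeta|$, and Jensen's inequality gives the first bound.

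For $y\in Y$ and any signs $\varepsilon_i$ we have

$$\Big\|\sum\varepsilon_iy_iA_i\Big\|\le\max_{\|d\|\le1}\langle y,|Ad|\rangle\le\|A\|_P.$$

Squaring and averaging over the signs gives $\|y\circ\rho\|\le\|A\|_P$. By (3), $\|\operatorname{diag}\rho\|_P\le\|A\|_P$, which is the second bound.

(b) For the left inequality take $s=\mathbf 1/\theta$. For the right one let $s\ge0$ be nonincreasing, with $\|\operatorname{diag}s\|_P\le1$. By symmetry there are nonincreasing $y,y'\in Y$ with $\langle y,s\rangle=P(s)$ and $\|y'\|=\theta$. Put $t=(y+y')/2\in Y$. Chebyshev's sum inequality with weights $t_i$ gives

$$\|t\|^2\langle t,s\rangle\le\Big(\sum t_i\Big)\sum t_i^2s_i\le P(\mathbf 1)\,\|t\|\,\|t\circ s\|\le P(\mathbf 1)\|t\|.$$

It remains to use $\|t\|\ge\theta/2$ and $\langle t,s\rangle\ge P(s)/2$. ∎

**Remark.** By (b), for a symmetric norm $k_P$ equals, up to a factor $O(\log q)$, the critical dimension in Milman's form of Dvoretzky's theorem [11].

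The data of the method are a barrier vector $w_0$, a direction $h>0$, an integer $T\ge2$, a tolerance $\eta\in\mathbb R^q$ with $\eta>0$, and a probability $0<\beta<1/2$. Put

$$\delta=R/\sqrt T,\quad \Lambda=\log(1000qT),\quad K=70,\quad \nu=\lceil\log_2q\rceil,\quad \tau=\min_{i\le p}\frac{\eta_i}{2h_i}.$$

Let $M\ge2$ be such that $R\|\nabla F_i\|\le M\eta_i$ on $X$ for all $i$, and $f(v)\le w_0+M\tau h$ for some $v\in C$. The method does not use $M$. We write

$$\ell=\log(qTM/\beta).$$

Each criterion and each constraint will have its own scale $s_i>0$. The first algorithm enlarges the scales that are too small. It receives $s$, a vector $a\in\mathbb R^q$, and a $q\times n$ matrix $E$ accessed only through products.

**Algorithm 1.**

1. Define
$$\omega_i=\exp\min\{a_i/s_i,\Lambda\},\qquad \hat\omega_i=\max\{1,\omega_i\},\qquad H=\delta^2\sum_i\frac{\hat\omega_i}{s_i^2}E_iE_i^T.$$
2. Draw a standard Gaussian $n\times r$ matrix $\Gamma$. If this is the $j$-th draw of the whole computation, take $r=\lceil72\log(8qj^2/\beta)\rceil$. Put $Z=\delta H^\nu\Gamma/\|H^\nu\Gamma\|_{\rm Frob}$, or $Z=0$ if the denominator vanishes.
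3. Put $\kappa_i=\|Z^TE_i\|/s_i$, $\ \mu=\sum\hat\omega_i\kappa_i^2$ and $\mathcal I=\{i\mid K\kappa_i>1\}$.
4. If $\mu>1$ and $\sum_{i\in\mathcal I}\hat\omega_i\kappa_i^2>\mu/2$, double $s_i$ for all $i\in\mathcal I$ and go to step 1. Otherwise return $s$, $\omega$ and $Z$.

**Theorem 2.** *With probability at least $1-\beta$, the following holds for every call which starts with $\delta\|E_i\|\le(1+(2\Lambda+8)M)s_i$ for all $i$. The call stops after $O(\ell^2)$ rounds. At that moment $\lambda=\|H\|$ and $\gamma_i=\min\{1,K^2\kappa_i^2\}$ satisfy*

$$\lambda\le4+8K^{-2}\sum_i\hat\omega_i\gamma_i. \tag{4}$$

**Proof.** For a fixed $\zeta$, the inequalities

$$\tfrac23r\|\zeta\|^2\le\|\Gamma^T\zeta\|^2\le\tfrac43r\|\zeta\|^2$$

fail with probability at most $2e^{-r/72}$. At each draw we apply them to the vectors $H^\nu E_i$ and to an orthonormal eigenbasis of the range of $H$, at most $2q$ vectors in all. The total probability of failure is at most $\sum_j\beta/(2j^2)<\beta$. Suppose that no failure occurs. The case $H=0$ is trivial, so let $H\ne0$.

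Since $H$ has rank at most $q$, Hölder's inequality gives

$$\mu\ge\frac12\,\frac{\operatorname{tr}H^{2\nu+1}}{\operatorname{tr}H^{2\nu}}\ge\frac12\,q^{-1/(2\nu+1)}\lambda\ge\frac\lambda4.$$

At the stop, either $\mu\le1$ or $\sum\hat\omega_i\gamma_i\ge K^2\sum_{i\notin\mathcal I}\hat\omega_i\kappa_i^2\ge K^2\mu/2$. This proves (4).

Consider a round that does not stop, and let $H_{\mathcal I}$ be the part of the sum $H$ with $i\in\mathcal I$. The test in step 4 and the accuracy of the draw give $\operatorname{tr}(H^{2\nu}H_{\mathcal I})\ge\frac14\operatorname{tr}H^{2\nu+1}$. Doubling $s_i$ does not increase $\hat\omega_i$, so the new matrix satisfies $0\preceq\tilde H\preceq H-\frac34H_{\mathcal I}$.

For a unit eigenvector $\zeta$ of $\tilde H$, Jensen's inequality gives $\zeta^TH^{2\nu}\zeta\ge(\zeta^TH\zeta)^{2\nu}\ge\zeta^T\tilde H^{2\nu}\zeta$. Hence

$$\operatorname{tr}\tilde H^{2\nu+1}\le\operatorname{tr}(H^{2\nu}\tilde H)\le\tfrac{13}{16}\operatorname{tr}H^{2\nu+1}.$$

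Initially the logarithm of this trace is at most $O(\ell^2)$. In a round that does not stop the trace exceeds $1$, because $\lambda\ge\operatorname{tr}(Z^THZ)/\delta^2=\mu>1$. The bound on the number of rounds follows. ∎

From now on we work on the event of Theorem 2. The second algorithm tests a given $w$. Write $\phi=x(\cdot,w)$.

**Algorithm 2.**

1. Take $z=v_0\in X$, $\ b=0\in\mathbb R^q$, $\ B=0\in\mathbb R^{q\times n}$, $\ s=\eta/(2\Lambda+8)$, $\ k=1$.
2. Put
$$\bar v=\frac{(k-1)v_{k-1}+z}{k},\qquad A=F'(\bar v),\qquad \psi(u)=\phi(\bar v)+A(u-\bar v).$$
Run Algorithm 1 with $s$, $\ a=b+\psi(z)$ and $E=A-B$.
3. Let $\mathcal D=\{d\mid\|d\|\le\delta,\ z+d\in X\}$ and $y^0=0$. For $j=1,\dots,\lceil2\Lambda\rceil$ take
$$d^j\in\operatorname*{argmin}_{d\in\mathcal D}\Big\{\sum_i\omega_ie^{(Bd)_i/s_i}+\langle E^Ty^{j-1},d\rangle\Big\},\qquad y^j_i=\frac{\omega_i}{s_i}e^{(Bd^j)_i/s_i}.$$
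Denote the last pair by $(d,y)$.
4. *(Null step.)* If $\langle y,\psi(z+d')\rangle>0$ for all $d'\in\mathcal D$, let $S=\{u\in X\mid\langle y,\psi(u)\rangle\le0\}$. If $S$ is empty or this is the $T$-th null step, stop with the answer "barrier". If not, replace $z$ by its projection on $S$, undo the changes made to $s$ in step 2, and go to step 2.
5. *(Serious step.)* Otherwise let $Q$ be the orthogonal projection on the span of $d$ and the columns of $Z$. Put
$$s_i'=\big(s_i^2+K^2\delta^2\|QE_i\|^2\big)^{1/2},\qquad b'=\big(a+Ad-4(s'-s)\big)_+,$$
$$B'=B+EQ,\qquad v_k=\bar v+d/k.$$
Replace $b$ by $b'$, $\ B$ by $B'$, and $s_i$ by $\max\{s_i',\delta\|B_i'\|\}$. If $k=T$, return $u=v_T$. If not, increase $k$ by one and go to step 2.

All the points $z,\bar v,v_k$ lie in $X$. We always have $b\ge0$, $s\ge\eta/(2\Lambda+8)$ and $\delta\|B_i\|\le s_i$. In particular Theorem 2 applies to each call.

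**Theorem 3.** *If Algorithm 2 answers "barrier", then $w$ is a barrier vector; in fact no $v\in X$ satisfies $\phi(v)\le0$. After $k$ serious steps,*

$$\Phi:=\sum_ie^{b_i/s_i}\le q+123qk. \tag{5}$$

**Proof.** Suppose that $v^*\in X$ and $\phi(v^*)\le0$. Since $y\ge0$ and $\psi\le\phi$, every set $S$ contains $v^*$. It also lies at distance more than $\delta$ from $z$. So each projection on $S$ lowers $\|z-v^*\|^2$ by more than $\delta^2=R^2/T$. This cannot happen $T$ times, which proves the first statement.

We prove (5) by induction. It holds for $k=0$, and enlarging $s$ never increases $\Phi$. Consider the $k$-th serious step, with $s$, $\omega$, $\hat\omega$, $\lambda$, $\gamma$ and $\Phi$ taken at the end of step 2.

First we estimate the accuracy of step 3. Put

$$\|y\|_*^2=\sum\frac{s_i^2y_i^2}{3\hat\omega_i},\qquad \sigma=\sqrt{3\lambda},\qquad \Delta_j=\|y^j-y^{j-1}\|_*.$$

By the definition of $H$, we have $|\langle y',Ed'\rangle|\le\sigma\|y'\|_*\|d'\|/\delta$ for all $y',d'$. The optimality conditions are

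$$\langle B^Ty^j+E^Ty^{j-1},\,d'-d^j\rangle\ge0\qquad(d'\in\mathcal D). \tag{6}$$

On $\mathcal D$ we have $|Bd'|\le s$, and the derivative of $t\mapsto(\omega_i/s_i)e^{t/s_i}$ on $[-s_i,s_i]$ lies in $(0,3\hat\omega_i/s_i^2]$. Using this fact and adding (6) for $j$ and $j+1$, we get

$$\Delta_{j+1}^2\le\langle y^{j+1}-y^j,B(d^{j+1}-d^j)\rangle\le-\langle y^j-y^{j-1},E(d^{j+1}-d^j)\rangle\le2\sigma\Delta_j.$$

Thus $\Delta_{j+1}\le\max\{4\sigma,\Delta_j/2\}$. Since $\Delta_1^2\le3qe^\Lambda\le e^{2\Lambda}$, the last $\Delta_j$ is at most $\max\{4\sigma,1\}$. Now (6) gives

$$\langle y,A(d-d')\rangle\le2\sigma\Delta_j\le24\lambda+1\qquad(d'\in\mathcal D).$$

The step is serious, so some $d'\in\mathcal D$ has $\langle y,\psi(z)+Ad'\rangle\le0$. Therefore

$$\langle y,\psi(z)+Ad\rangle\le24\lambda+1. \tag{7}$$

Next put $\pi_i=s_iy_i$ and $\xi_i=(Ed)_i/s_i$. Then $\omega_i/3\le\pi_i\le3\omega_i$ and $\sum\pi_i\xi_i^2\le3\lambda$. Convexity of the exponential gives

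$$\pi_i\le e^{b_i/s_i}+\pi_i(\log\pi_i-b_i/s_i)\le e^{b_i/s_i}+y_i\big(\psi(z)+Bd\big)_i.$$

Summing and using (7), we obtain

$$\sum\pi_i(1+\xi_i+2\xi_i^2)\le\Phi+30\lambda+1.$$

By (4), the inequality $\hat\omega_i\le1+3\pi_i$ and the choice $K=70$,

$$30\lambda\le120+q+\tfrac16\sum\pi_i\gamma_i.$$

Consequently

$$\sum_i\pi_i\Big(1+\xi_i+2\xi_i^2-\frac{\gamma_i}6\Big)\le\Phi+122q\le123qT. \tag{8}$$

Each bracket in (8) exceeds $1/2$, so $\omega_i\le3\pi_i\le738qT<e^\Lambda$. The truncation in the definition of $\omega_i$ is therefore inactive, and

$$a_i+(Ad)_i=s_i(\log\pi_i+\xi_i).$$

Finally we estimate $b'$. Both $s_i\kappa_i$ and $s_i|\xi_i|$ are at most $\delta\|QE_i\|$. Since $\sqrt{1+t^2}-1\ge\frac13\min\{1,t^2\}$, it follows that $s_i'-s_i\ge s_i\gamma_i/3$. It also follows that $s_i'-s_i\ge s_i(\xi_i-1)_+$. Hence

$$b_i'/s_i'\le\big(\log\pi_i+\min\{\xi_i,1\}-\gamma_i\big)_+.$$

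For real $\xi$ and $0\le\gamma\le1$ we have

$$\tfrac13(1-\xi^2)\le e^{\min\{\xi,1\}}\le1+\xi+\xi^2,\qquad e^{-\gamma}\le1-\gamma/2.$$

These give $e^{\min\{\xi,1\}-\gamma}\le1+\xi+2\xi^2-\gamma/6$. By (8), the new value of $\Phi$ is at most $q+\Phi+122q$. ∎

The next theorem bounds the error vector itself. No forcing function occurs in it. Suppose that Algorithm 2 returns a point, and use the following notation.

- $\bar v_k$, $A^{(k)}$, $E^{(k)}$, $Q_k$, $\psi_k$ belong to the $k$-th serious step, and $A^{(0)}=0$.
- $\Pi$ is the orthogonal projection on the span of the final vectors $d$ and the columns of all matrices $Z$ produced in the $T$ serious iterations.
- $D_k=\phi(v_k)-\psi_k(v_k)\ge0$, and $V_i=\sum_{k=1}^T\big\|\Pi\big(A_i^{(k)}-A_i^{(k-1)}\big)\big\|$.

**Theorem 4.** *The returned point satisfies*

$$x(u,w)\le\frac\eta2+\frac{3K(\Lambda+4)R}{T^{3/2}}\,V+\frac1T\sum_{k=1}^TkD_k. \tag{9}$$

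**Proof.** We claim that after $k$ serious steps

$$k\phi(v_k)\le b+4s+\sum_{j\le k}jD_j. \tag{10}$$

This is clear for $k=0$. Since $\psi_k$ is affine and $\psi_k\le\phi$,

$$k\phi(v_k)=(k-1)\psi_k(v_{k-1})+\psi_k(z)+Ad+kD_k\le a+Ad+4s+\sum_{j\le k}jD_j,$$

where we used (10) for $k-1$ and the fact that $s$ has not decreased. Moreover $a+Ad+4s\le b'+4s'$. So (10) holds. At the end, (5) gives $b\le\Lambda s$, and it remains to bound $s$.

Fix $i$ and put

$$e_k=\|\Pi E_i^{(k)}\|,\qquad t_k=\|Q_kE_i^{(k)}\|,\qquad \alpha_k=\|\Pi(A_i^{(k)}-A_i^{(k-1)})\|.$$

The update of $B$ gives $E_i^{(k+1)}=(I-Q_k)E_i^{(k)}+A_i^{(k+1)}-A_i^{(k)}$. The range of $Q_k$ lies in that of $\Pi$, so

$$e_1=\alpha_1,\qquad e_{k+1}\le(e_k^2-t_k^2)^{1/2}+\alpha_{k+1}.$$

By the triangle inequality in the plane, $(e_k^2+\sum_{j<k}t_j^2)^{1/2}$ grows by at most $\alpha_{k+1}$ when $k$ increases by one. Since $t_T\le e_T$, we get

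$$e_k\le V_i,\qquad\sum_{k\le T}t_k^2\le V_i^2.$$

The row $B_i'=A_i^{(k)}-(I-Q_k)E_i^{(k)}$ lies in the range of $\Pi$, so $\|B_i'\|\le2V_i$.

The lasting changes of $s_i$ are of three kinds:

- a doubling, after which $s_i\le2K\|Z^TE_i^{(k)}\|\le2K\delta V_i$;
- an increase to $\delta\|B_i'\|\le2\delta V_i$;
- the addition of $K^2\delta^2t_k^2$ to $s_i^2$.

Thus at the end $s_i\le\eta_i/(2\Lambda+8)+3K\delta V_i$. Substitution in (10) gives (9). ∎

We can now move the barrier vector along the ray. Put $w_j=w_0+j\tau h$.

**Algorithm 3.**

1. Apply Algorithm 2 to $w_j$ for $j=1,2,4,\dots$ until it returns a point.
2. By bisection find $j\ge0$ such that the test of $w_{j+1}$ returned a point $u$, and either $j=0$ or the test of $w_j$ answered "barrier".
3. Return $u$ and $w=w_j$.

**Theorem 5.** *With probability at least $1-\beta$, Algorithm 3 stops after $O(T\ell^5)$ evaluations. It returns $u\in X$ and a barrier vector $w$ on the ray $w_0+th$, $t\ge0$, such that, simultaneously for all forcing functions with $G_P<\infty$,*

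$$J_P(u,w)\le P(\eta)+O\Big(\ell^4\,G_PR\,\min\{T^{-1},\,k_P^{1/2}T^{-3/2}\}\Big). \tag{11}$$

**Proof.** By Theorem 3, $w$ is a barrier vector, and a test with $j\ge M$ always returns a point. So there are $O(\log M)$ tests, each with at most $2T$ iterations.

There are $O(T\ell^3)$ draws in all, so $r=O(\ell)$. A round of Algorithm 1 uses $O(\nu r)$ evaluations, and steps 3–5 of Algorithm 2 use $O(\ell)$. This gives the total $O(T\ell^5)$. It also shows that $\Pi$ has rank $O(T\ell^3)$.

Since $x(u,w_j)\le x(u,w_{j+1})+\eta/2$, the returned pair satisfies (9) with $\eta$ in place of $\eta/2$. We apply $P$, which is monotone and subadditive, to this inequality.

We have $\|v_k-\bar v_k\|\le\delta/k$ and $\|\bar v_{k+1}-v_k\|\le R/(k+1)$. Hence

$$\sum_k\|A^{(k)}-A^{(k-1)}\|_P\le G_P(3+2\log T).$$

Theorem 1(a) then gives

$$P(V)=O\big(\ell^{5/2}G_P\min\{T,k_P\}^{1/2}\big).$$

Taylor's formula gives $P(D_k)\le G_P\delta^2/(2Rk^2)$. So the last term of (9) contributes at most $G_PR(1+\log T)/(2T^2)$. Together these estimates prove (11). ∎

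**Remark.** Inequality (9) also shows that each criterion and each constraint converges at its own rate. If $\|\nabla F_i\|\le G_i$ on $X$, then $V_i\le2TG_i$ and $k(D_k)_i\le2G_i\delta$, so

$$x_i(u,w)\le\eta_i+O(\ell\,G_iR\,T^{-1/2}).$$

If $\nabla F_i$ is also Lipschitz with constant $G_i/R$, the estimates in the last proof give

$$x_i(u,w)\le\eta_i+O(\ell^2G_iR\,T^{-3/2}).$$

The other components affect these bounds only through $\ell$. For affine $F$ with matrix $A$, we have $D_k=0$ and $V_i=\|\Pi A_i\|$.

We turn to optimality. We use the following result of Edelman [6] and Szarek [15]. There are absolute constants $c_1,c_2>0$ such that a standard Gaussian $k\times k$ matrix satisfies

$$c_1t\sqrt k\le\Pr\{\sigma_{\min}\le t\}\le c_2t\sqrt k \tag{12}$$

for all sufficiently small $t>0$, depending on $k$. The next argument follows the idea of [1]; see also [16].

**Theorem 6.** *There is an absolute constant $c_3>0$ with the following property. Let $\Gamma$ be a standard Gaussian $k\times k$ matrix, $k\ge4$, and let $e$ be a fixed unit vector. Suppose that a deterministic procedure makes at most $k/2$ adaptive products with $\Gamma$ or $\Gamma^T$, the last being $\Gamma\zeta$ with $\|\zeta\|\le10$. Then the event $\mathcal E=\{\|\Gamma\zeta-e\|\le c_3/\sqrt k\}$ has probability at most $1/10$.*

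**Proof.** Let $\mathcal U$ and $\mathcal W$ be the spans of the vectors multiplied by $\Gamma$ and by $\Gamma^T$. Reveal also $\Gamma$ on $\mathcal U_1=\mathcal U+\Gamma^T\mathcal W$, which has dimension $j\le k/2$. Conditionally on all answers, the compression of $\Gamma^T$ from $\mathcal W^\perp$ to $\mathcal U_1^\perp$ is standard Gaussian. This follows by induction, because each new product is chosen from earlier answers and reveals at most one row or column of the current compression.

Let $\mathcal N=(\Gamma\mathcal U_1)^\perp$. For $y\in\mathcal N$, the vector $\Gamma^Ty$ is the image under this compression of the projection $y'$ of $y$ on $\mathcal W^\perp$. Since $\Gamma$ is almost surely invertible, $y\mapsto y'$ is injective on $\mathcal N$. Also $\|y'\|\le\|y\|$. So $\sigma_{\min}(\Gamma)$ is at most the least singular value of a conditionally standard Gaussian square matrix of order $k-j$. The answers determine $\mathcal E$. Hence (12) gives, for small $t$,

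$$\Pr\{\mathcal E,\ \sigma_{\min}(\Gamma)\le t\}\ge c_1t\sqrt{k/2}\,\Pr\mathcal E.$$

Let $y$ be the unit left singular vector of $\Gamma$ for $\sigma_{\min}$. On the event above, for small $t$,

$$|\langle y,e\rangle|\le c_3/\sqrt k+10t\le2c_3/\sqrt k.$$

Up to sign, $y$ is uniform on the sphere and independent of $\sigma_{\min}$. So this event has probability at most $2c_3\cdot c_2t\sqrt k$. Thus $\Pr\mathcal E\le3c_2c_3/c_1$, and it suffices to take $c_3$ small. ∎

**Theorem 7.** *There are absolute constants $c_0,c_4>0$ with the following property. Let $P$ be absolute and $1\le T\le c_0\min\{n,k_P\}$, or let $P$ be symmetric and $1\le T\le c_0\min\{n,q\}$. Let $X$ be the ball of diameter $R$ centered at $0$, and fix $G>0$ and $h>0$. Consider any randomized method, possibly depending on $P$ and $G$, which makes at most $T$ evaluations and returns $u\in X$ and $w$ on the ray $w_0+th$. Then there are a problem (1) with $F$ affine and $G_P\le G$, and a barrier vector $w_0$, for which the following has probability at least $3/4$: either $w$ is not a barrier vector, or*

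$$J_P(u,w)\ge\frac{c_4}{\sqrt{\log 2q}}\,GR\,\min\{T^{-1},\,k_P^{1/2}T^{-3/2}\}. \tag{13}$$

**Proof.** Put $k=8T$. We first choose $s\ge0$ with $\|\operatorname{diag}s\|_P\le1$ and $y\in Y$, and write $\rho=y\circ s$ and $W=\sum\rho_i$.

- In the first case, take $s$ attaining $k_P$ and $y$ with $\langle y,s\rangle=P(s)$. Then $W=\sqrt{k_P}$ and $\|\rho\|\le1$.
- In the second case, take $s=\mathbf 1/\theta$ and $y=P(\mathbf 1)\mathbf 1/q$. Then $W=\sqrt q\,\|\rho\|$, and $W\ge\sqrt{k_P}/4$ by Theorem 1(b).

In both cases $W\ge\sqrt{k_P}/4$ and $W^2/\|\rho\|^2\ge k/(8c_0)$.

Let $U_0$ be a standard Gaussian $q\times k$ matrix and $U=(\operatorname{diag}s)U_0$. We use the net argument of Milman's proof of Dvoretzky's theorem [11].

For a fixed unit $\zeta$, the quantity $\chi(\zeta)=\langle\rho,(U_0\zeta)_+\rangle$ has mean $W/\sqrt{2\pi}$ and is $\|\rho\|$-Lipschitz in $U_0\zeta$. If $c_0$ is small, Gaussian concentration shows that, with probability more than $1/2$, $\chi$ lies in $[0.35W,\,0.45W]$ on a $1/4$-net of the sphere with at most $9^k$ points. Since $\chi$ is sublinear, it then lies in $[0.2W,\,0.6W]$ on the whole sphere.

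Likewise $P(|U\zeta|)$ is $1$-Lipschitz in $U_0\zeta$, and its mean is at most $\sqrt{2k_P\log2q}$. With probability more than $1/2$, it exceeds this bound by at most $4\sqrt k$ on a $1/2$-net with at most $5^k$ points.

Since $P(U\zeta)=P((U\zeta)_+)\ge\chi(\zeta)$, we can fix $U$ such that

$$P(U\zeta)\ge\frac{\sqrt{k_P}}{20}\|\zeta\|\quad(\zeta\in\mathbb R^k),\qquad\|U\|_P\le2\sqrt{2k_P\log2q}+8\sqrt k. \tag{14}$$

Let $\zeta(v)$ consist of the first $k$ coordinates of $20v/R$. With $\Gamma$ and $e$ as in Theorem 6, define

$$F(v)=\frac{GR}{80\sqrt k\,\|U\|_P}\;U\big(\Gamma\zeta(v)-e\big).$$

The number $\|\Gamma^{-1}e\|$ is distributed as the reciprocal of the absolute value of a standard normal variable. Also $\Pr\{\|\Gamma\|>4\sqrt k\}\le e^{-2k}$. So with probability at least $0.9$ we have both $\|\Gamma^{-1}e\|\le10$ and $\|\Gamma\|\le4\sqrt k$. Call such a $\Gamma$ good.

For good $\Gamma$, we have $G_P\le G$ and $F$ has a zero in $X$. The functions $F$ with $\Gamma$ good are uniformly bounded on $X$. So one vector $w_0=-t_0h$, with $t_0$ large, is a barrier vector for all of them. Since $F$ has a zero in $X$, every barrier vector on the ray satisfies $w\le0$, and then $J_P(u,w)\ge P(F(u))$.

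Fix the random choices of the method. Its evaluations and the product $\Gamma\zeta(u)$ amount to at most $3T+1\le k/2$ products with $\Gamma$ or $\Gamma^T$. By Theorem 6, with probability at least $0.8$ the matrix $\Gamma$ is good and $\|\Gamma\zeta(u)-e\|>c_3/\sqrt k$. On this event (14) bounds $P(F(u))$ from below by the right side of (13). Averaging over the random choices of the method, we find a single good $\Gamma$ for which this happens with probability at least $0.8$. ∎

**Remark.** For a symmetric $P$, Theorems 5 and 7 determine the number of evaluations needed for an error $\varepsilon$ when $G_P\le G$. Up to logarithmic factors it is

$$\min\Big\{\frac{GR}{\varepsilon},\ k_P^{1/3}\Big(\frac{GR}{\varepsilon}\Big)^{2/3}\Big\},$$

as long as this number is at least $1$ and at most $c_0\min\{n,q\}$. The same holds after a change of the units of the individual criteria and constraints, which does not change $k_P$. Some restriction of this kind is necessary, because $\min\{n,q\}$ evaluations reveal an affine $F$ completely.

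**Remark.** We have counted evaluations in exact arithmetic. The explicit convex problems in steps 3 and 4 of Algorithm 2 need no further evaluations, and their cost is not counted. The constant $G_P$ bounds both the Jacobian and its variation. When the variation dominates, methods designed for one norm can do better, as in [17]. For a forcing function that is not symmetric, we have proved optimality only when it is absolute and $T\le c_0\min\{n,k_P\}$.
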